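# An Optimal Variance-Reduced Conditional Gradient Sliding Algorithm and a Tight Lower Bound for Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional gradient methods solve constrained problems with a linear oracle in place of projections. For an average of $n$ smooth convex functions, the ARCS algorithm of Wei, Gu and Huang uses $\tilde O(n+\sqrt{n/\epsilon})$ component gradients but up to $\tilde O(n^2+n/\epsilon)$ linear oracle calls. We give an algorithm that uses $O(1/\epsilon)$ linear oracle calls, independently of $n$, and $O(n\log\log n+\sqrt{n/\epsilon})$ component gradients. We then prove a lower bound for all randomized algorithms that matches its exact gradient count up to a universal constant, for both convex and strongly-convex problems. In particular, accuracy $1/n$ requires $\Omega(n\log\log n)$ gradients even when projections are free, so the known lower bound $\Omega(n+\sqrt{n/\epsilon})$ is not tight. A zeroth-order version in dimension $d$ has the same linear oracle complexity and uses $2d$ function values per gradient.

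## 1 Introduction

We study the problem

$$\min_{x\in\mathcal C}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\}.\tag{1}$$

The components $f_i$ are convex and $L$-smooth, their average is $\tau$-strongly convex with $\tau\ge0$, and $\mathcal C\subset\mathbb R^d$ is a compact convex set of diameter at most $D$. We start within distance $R\le D$ of a solution $x^*$ and seek an *$\epsilon$-accurate* point, meaning a random $\hat x\in\mathcal C$ with $\mathbb E f(\hat x)-f(x^*)\le\epsilon$. Write

$$K=\frac{LR^2}{\epsilon},\qquad \kappa=\frac L\tau\in[1,\infty],\qquad H=\min\{K,\kappa\},\qquad \Lambda=\log_2\frac{\ln(en)}{\ln(en/\min\{H,n\})}.$$

The quantity $\Lambda$ is bounded when $H\le n^{0.99}$ and reaches its maximum $\log_2\ln(en)$ at $H=n$.

On sets such as the nuclear norm ball, linear optimization is much cheaper than projection. The conditional gradient method (Frank and Wolfe, 1956) exploits this. Conditional gradient sliding (CGS; Lan and Zhou, 2016) keeps its $O(LD^2/\epsilon)$ linear oracle calls and needs only $O(n\sqrt K)$ component gradients. The ARCS algorithm of Wei, Gu and Huang (2021) reduces the gradient count to $\tilde O(n+\sqrt{nK})$, but its bound on linear oracle calls is larger by a factor of about $\min\{K,n\}$.

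A second gap exists even when projections are allowed. The best upper bound for convex problems contains a term $n\log\log n$ (Song, Jiang and Ma, 2020), which is absent from the best lower bound (Woodworth and Srebro, 2016). We close both gaps.

**Table 1.** Convex problems, with $R=D$ and initial objective gap $O(LD^2)$. F and Z denote the first-order and zeroth-order cases. Constants are omitted, and $\tilde O$ hides logarithms.

| | Result | Gradient / function queries | Linear oracle |
|---|---|---|---|
| F | CGS (Lan and Zhou, 2016) | $n\sqrt K$ | $K$ |
| F | STORC (Hazan and Luo, 2016) | $\tilde O(n+K^{3/2})$ | $K$ |
| F | Sarah FW (Beznosikov et al., 2024) | $\tilde O(n+\sqrt n\,K)$ | $\tilde O(\sqrt n+K)$ |
| F | ARCS (Wei et al., 2021) | $\tilde O(n+\sqrt{nK})$ | $\tilde O(K\min\{K,n\})$ |
| F | **Theorem 1** | $n+n\Lambda+\sqrt{nK}$ | $K$ |
| F | Lower bound (Woodworth and Srebro, 2016) | $n+\sqrt{nK}$ | |
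| F | **Lower bound (Theorem 3)** | $n+n\Lambda+\sqrt{nK}$ | |
| Z | ARCS (Wei et al., 2021) | $\tilde O(nd+d\sqrt{nK})$ | $\tilde O(K\min\{K,n\})$ |
| Z | **Theorem 1** | $d(n+n\Lambda+\sqrt{nK})$ | $K$ |

**Contributions.** Define

$$Q=n\Lambda+\big(n+\sqrt{nH}\big)\Big(1+\frac{\ln(K/H)}{\ln(e+n/H)}\Big).\tag{2}$$

For convex problems, $H=K$ and $Q=n+n\Lambda+\sqrt{nK}$.

- We give a Batched Accelerated Conditional gradient Sliding (BACS) algorithm. It uses $O(Q)$ gradients or $O(dQ)$ function values, together with $O(LD^2/\epsilon)$ linear oracle calls. These bounds hide no logarithms.
- We prove that every randomized algorithm needs $\Omega(Q)$ gradients. To our knowledge, the term $n\Lambda$ is new as a lower bound. The rate $n\log(1/\epsilon)/\log(n/\kappa)$ for $n\gg\kappa$ was known to be necessary for a restricted class of algorithms, and we remove that restriction.

**Table 2.** Strongly-convex problems in the first-order case, with the conventions of Table 1.

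| Result | Gradient queries | Linear oracle |
|---|---|---|
| CGS (Lan and Zhou, 2016) | $n\sqrt\kappa\log K$ | $K$ |
| STORC (Hazan and Luo, 2016) | $(n+\kappa^2)\log K$ | $K$ |
| ARCS (Wei et al., 2021) | $\tilde O(n+\sqrt{n\kappa})$ | $\tilde O(K\min\{K,n\})$ |
| **Theorem 2** | $Q$ | $K$ |
| **Lower bound (Theorem 3)** | $Q$ | |

## 2 Related Works

**Conditional Gradient Algorithms.** Lan and Zhou (2016) introduced sliding, which solves the proximal steps of an accelerated method approximately by conditional gradient iterations. Takahashi (2026) gives an adaptive version. Hazan and Luo (2016) added the variance-reduced estimator of Johnson and Zhang (2013). They asked whether the term $\kappa^2$ in their gradient bound could be lowered to $\kappa$. Theorem 2 achieves this without increasing their linear oracle bound. The closest algorithm to ours is ARCS, which applies sliding to the Varag method of Lan, Li and Zhou (2019). Jaggi (2013) and Lan (2013) showed that $\Omega(LD^2/\epsilon)$ linear oracle calls are necessary for methods that output convex combinations of the oracle's answers.

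**Accelerated Variance Reduction.** Our algorithm builds on three known ideas.

- Allen-Zhu (2018) cancels the variance by mixing the snapshot point into each iterate, and shows that mini-batches reduce the number of steps.
- Murata and Suzuki (2017) accelerate both within and across mini-batch epochs.
- Song, Jiang and Ma (2020) begin with one full gradient step and increase a weight by a rule of the form $W\mapsto W+\sqrt{nW}$.

With exact projections, the gradient count of our Theorem 1 follows from Theorem 1 of Song et al. Our upper bound is new in attaining this count together with the optimal linear oracle count.

**Lower Bounds.** Woodworth and Srebro (2016) proved $\Omega(n+\sqrt{nK})$ for randomized algorithms, and a corresponding strongly-convex bound for $\kappa\gtrsim n$ at high accuracy. Hannah et al. (2018) obtained the rate $n\log(1/\epsilon)/\log(n/\kappa)$ and proved it optimal among oblivious $p$-CLI algorithms. Our Lemma 9 adapts the separate-chain constructions of Nesterov (2004), Lan and Zhou (2018) and Woodworth and Srebro (2016), and is included for completeness.

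The new construction is Lemma 8. It uses a smoothed maximum, as in Guzmán and Nemirovski (2015). It also masks uninformed queries, in the spirit of the wall function of Bubeck et al. (2019). Recent lower bounds for non-convex sums distribute hidden information among the components as well; see Zhou (2026) and the references there.

**Zeroth-Order Optimization.** Balasubramanian and Ghadimi (2018) studied zeroth-order conditional gradient methods for stochastic objectives. For convex finite sums, Ye et al. (2025) obtain $O(d\sqrt n/\epsilon)$ function queries. We use coordinate-wise differences, as ARCS does.

## 3 Preliminaries

All norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz on $\mathbb R^d$. It is $\tau$-strongly convex if it remains convex after subtracting $\frac\tau2\|x\|^2$.

### 3.1 Assumptions

**A1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth.

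**A2.** The average $f$ is $\tau$-strongly convex. When only A1 is assumed, we take $\tau=0$ and $\kappa=\infty$.

**A3.** The set $\mathcal C$ is compact and convex with diameter at most $D$. The starting point $x^0\in\mathcal C$ satisfies $\|x^0-x^*\|\le R\le D$ for a solution $x^*$ of (1).

One may always take $R=D$. We assume throughout that $K\ge1$.

### 3.2 Oracles

- The gradient query oracle (GQO) maps $(i,x)$ to $\nabla f_i(x)$.
- The function query oracle (FQO) maps $(i,x)$ to $f_i(x)$.
- The linear oracle (LO) maps $u$ to a maximizer of $\langle u,\cdot\rangle$ over $\mathcal C$.

The first-order case uses GQO and LO, and the zeroth-order case uses FQO and LO. We write $N_{GQO}$, $N_{FQO}$ and $N_{LO}$ for the numbers of calls.

### 3.3 Zeroth-order Gradient Estimation

In the first-order case put $\hat\nabla f_i=\nabla f_i$. In the zeroth-order case put

$$\hat\nabla f_i(x)=\sum_{j=1}^d\frac{f_i(x+\mu e_j)-f_i(x-\mu e_j)}{2\mu}\,e_j,\qquad \mu=\frac{\epsilon}{6LD\sqrt d}.$$

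This costs $2d$ function queries. By smoothness, each coordinate has error at most $L\mu/2$. In both cases, therefore,

$$\|\hat\nabla f_i(x)-\nabla f_i(x)\|\le\frac{\epsilon}{12D}.\tag{3}$$

We write $\hat\nabla f=\frac1n\sum_i\hat\nabla f_i$.

## 4 Algorithms and Analyses

The inner routine is that of Lan and Zhou (2016).

> **Algorithm 1: CondG$(g,u,\eta)$**
>
> Let $h(x)=\langle g,x\rangle+\frac12\|x-u\|^2$ and $u_0=u$. For $t=0,1,\dots$:
>
> 1. Compute $v_t=\mathrm{LO}(-\nabla h(u_t))$ and $V_t=\langle\nabla h(u_t),u_t-v_t\rangle$.
> 2. If $V_t\le\eta$, return $u_t$.
> 3. Otherwise let $u_{t+1}$ minimize $h$ on the segment $[u_t,v_t]$.

The next routine raises a weight $W$ from $W_0$ to $\bar W$. The error bound at the snapshot $\tilde x$ will be proportional to $1/W$.

> **Algorithm 2: Stage$(y,W_0,\bar W,\eta)$**
>
> Set $\tilde x=x=y$ and $W=W_0$. While $W<\bar W$, run the following *epoch*.
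>
> 1. Set $P=\min\{\sqrt{nW},\,\bar W-W\}$, $\;T=\lceil 3P/\sqrt{W+P}\,\rceil$, $\;b=\lceil 8n/T\rceil$ and $c=W/T$.
> 2. Compute $\tilde g=\hat\nabla f(\tilde x)$. Set $x_0=x$, $\bar x_0=\tilde x$ and $A_0=0$.
> 3. For $t=1,\dots,T$, draw a list $I_t$ of $b$ independent uniform indices and set
>
> $$\begin{aligned}
> a_t&=\frac{2Pt}{T(T+1)},\qquad A_t=A_{t-1}+a_t+c,\\
> \underline x_t&=(A_{t-1}\bar x_{t-1}+a_tx_{t-1}+c\tilde x)/A_t,\\
> G_t&=\tilde g+\frac1b\sum_{i\in I_t}\big(\hat\nabla f_i(\underline x_t)-\hat\nabla f_i(\tilde x)\big),\\
> x_t&=\mathrm{CondG}(a_tG_t/L,\;x_{t-1},\;\eta),\\
> \bar x_t&=(A_{t-1}\bar x_{t-1}+a_tx_t+c\tilde x)/A_t.
> \end{aligned}$$
>
> 4. Replace $(\tilde x,x,W)$ by $(\bar x_T,x_T,W+P)$.
>
> Return $\tilde x$.

> **Algorithm 3: BACS**
>
> 1. Set $\epsilon_0=LR^2/H$ and $\eta_0=R^2/(9\sqrt{2H})$.
> 2. Compute $y=\mathrm{CondG}(\hat\nabla f(x^0)/L,\,x^0,\,\eta_0)$ and $y^0=\mathrm{Stage}(y,1,2H,\eta_0)$.
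> 3. For $r=1,2,\dots$, as long as $\epsilon_{r-1}>\epsilon$, set
>
> $$\epsilon_r=\max\Big\{\epsilon,\frac{\epsilon_{r-1}}{2+\sqrt{n/\kappa}}\Big\},\qquad \bar W_r=\frac{4\kappa\epsilon_{r-1}}{\epsilon_r},\qquad \eta_r=\frac{\epsilon_{r-1}}{9\tau\sqrt{\bar W_r}},$$
>
> and compute $y^r=\mathrm{Stage}(y^{r-1},\kappa,\bar W_r,\eta_r)$.
>
> Return the last $y^r$.

Step 3 is empty when $K\le\kappa$, and in particular for convex problems. All oracle counts below hold on every run. The proofs are in the appendix.

**Theorem 1 (Convex).** *Under A1 and A3, BACS returns an $\epsilon$-accurate point.*

- *In the first-order case, $N_{GQO}=O(n+n\Lambda+\sqrt{nK})$.*
- *In the zeroth-order case, $N_{FQO}=O\big(d(n+n\Lambda+\sqrt{nK})\big)$.*
- *In both cases, $N_{LO}\le 972\,LD^2/\epsilon$.*

ARCS takes as input a number $D_0\ge3L\|x^0-x^*\|^2$, and its gradient bound is stated in terms of $D_0/\epsilon$. Choosing $R^2=\min\{D^2,D_0/(3L)\}$ gives $K\le D_0/\epsilon$, so Theorem 1 improves that bound in its own parameters. Unlike ARCS, BACS also takes $\epsilon$ as input.

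The saving in linear oracle calls comes from making fewer calls to CondG. The errors of $N$ calls add up, so each needs tolerance about $R^2/N$. Together they cost about $N^2D^2/R^2$ linear optimizations. For $K\ge n$, ARCS has $N\approx\sqrt{nK}$. In Algorithm 2, the length of an epoch is proportional to the increase of $\sqrt W$. The lengths therefore telescope to $N=O(\sqrt K)$ for every $n$.

**Theorem 2 (Strongly-convex).** *Under A1–A3, BACS returns an $\epsilon$-accurate point. With $Q$ as in (2):*

- *In the first-order case, $N_{GQO}=O(Q)$.*
- *In the zeroth-order case, $N_{FQO}=O(dQ)$.*
- *In both cases, $N_{LO}=O(LD^2/\epsilon)$.*

The next theorem shows that every term of $Q$ is needed.

**Theorem 3 (Lower bound).** *There is a universal constant $c_0>0$ with the following property. Let $n\ge2$, $K\ge25$ and $6\le\kappa\le\infty$. Let $x^0=0$, and let $\mathcal C$ be the ball of radius $R$ about $0$. Suppose a randomized algorithm makes at most $N$ adaptive queries, each of which chooses any $i$ and any $x\in\mathbb R^d$ and receives $f_i(x)$ and $\nabla f_i(x)$. If its output is $\epsilon$-accurate on every instance satisfying A1–A3, in every dimension, then $N\ge c_0Q$.*

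The set $\mathcal C$ is known to the algorithm, so projections and linear optimization are free. There is no span assumption and no restriction on how indices are chosen.

The term $n\Lambda$ comes from a short chain of hidden unit vectors $u_1,\dots,u_k$. Each vector is cut into $n$ pieces, one per component. A component discloses its piece of $u_{j+1}$ only at points well aligned with $u_j$, and finding such a point requires a constant fraction of the pieces of $u_j$. Each link therefore costs $\Omega(n)$ queries. Smoothness allows the curvatures along the chain to satisfy $\lambda_{j+1}\approx\sqrt{\lambda_j/n}$. This recursion takes about $\log\log n$ steps to fall from $1$ to order $1/n$.

**Corollary 4.** *In the parameter range of Theorem 3, the dimension-free randomized gradient complexity of (1) is $\Theta(Q)$. For convex problems with $\epsilon=LR^2/n$, it is $\Theta(n\log\log n)$. Among algorithms whose output lies in the convex hull of $x^0$ and the LO answers, BACS is optimal up to constants for GQO and LO simultaneously.*

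The corollary follows from Theorems 1–3 and Lemma 12.

## 5 Conclusion

We determined the randomized gradient complexity of smooth convex finite sums up to a constant factor. It can be attained without projections, using $O(LD^2/\epsilon)$ linear optimizations. In the zeroth-order case we prove only an upper bound, and we do not know whether $dQ$ function values are necessary. We have not optimized the constants or tested the algorithm numerically.

## Appendix A. Fundamental Lemmas

Write $F(x)=f(x)-f(x^*)$. All iterates of Algorithm 2 are convex combinations of points of $\mathcal C$, so they are feasible. An *evaluation* means one computation of some $\hat\nabla f_i$.

**Lemma 5.** *An epoch starting from $(\tilde x,x,W)$ uses at most $23n$ evaluations. Conditionally on its starting state,*

$$\mathbb E\Big[(W+P)F(\bar x_T)+\frac L2\|x_T-x^*\|^2\Big]\le WF(\tilde x)+\frac L2\|x-x^*\|^2+LT\eta+\frac{P\epsilon}4.$$

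**Proof.** Since $P^2\le nW$, we have $T\le\lceil3\sqrt n\rceil\le3n$. The number of evaluations is $n+2Tb\le n+2(8n+T)\le23n$.

The parameters satisfy

$$A_t=\frac tTW+\frac{t(t+1)}{T(T+1)}P\ge\frac{t^2}{T^2}(W+P),\qquad a_t^2\le\frac{4P^2t^2}{T^4}\le\frac49\cdot\frac{t^2}{T^2}(W+P).$$

Using also $a_t\le2P/T$ and $b\ge8n/T$, we obtain

$$a_t^2\le\frac{A_t}2,\qquad \frac{2a_t^2}b\le\frac{P^2}{nT}\le c.\tag{4}$$

Fix $t$ and put $\ell(z)=f(\underline x_t)+\langle\nabla f(\underline x_t),z-\underline x_t\rangle$, so that $\ell\le f$. We have $\bar x_t-\underline x_t=\frac{a_t}{A_t}(x_t-x_{t-1})$. Smoothness and (4) give

$$\begin{aligned}
A_tf(\bar x_t)&\le A_{t-1}\ell(\bar x_{t-1})+c\,\ell(\tilde x)+a_t\ell(x_t)+\frac L4\|x_t-x_{t-1}\|^2\\
&\le A_{t-1}f(\bar x_{t-1})+c\,\ell(\tilde x)+a_tf(x^*)+a_t\langle\nabla f(\underline x_t),x_t-x^*\rangle+\frac L4\|x_t-x_{t-1}\|^2.
\end{aligned}\tag{5}$$

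Let $G_t^\circ$ be defined like $G_t$ with exact gradients, and put $\delta_t=G_t^\circ-\nabla f(\underline x_t)$. By (3), $\|G_t-G_t^\circ\|\le\epsilon/(4D)$. Lemma 10 then gives

$$\begin{aligned}
a_t\langle\nabla f(\underline x_t),x_t-x^*\rangle\le{}&\frac L2\big(\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2-\|x_t-x_{t-1}\|^2\big)\\
&+L\eta+\frac{a_t\epsilon}4-a_t\langle\delta_t,x_t-x^*\rangle.
\end{aligned}\tag{6}$$

By Young's inequality,

$$-a_t\langle\delta_t,x_t-x^*\rangle\le\frac L4\|x_t-x_{t-1}\|^2+\frac{a_t^2}L\|\delta_t\|^2-a_t\langle\delta_t,x_{t-1}-x^*\rangle.\tag{7}$$

Let $\mathbb E_t$ denote expectation over $I_t$. By Lemma 11 and (4), the last term of (7) has mean zero, and

$$\frac{a_t^2}L\,\mathbb E_t\|\delta_t\|^2\le c\,\big(f(\tilde x)-\ell(\tilde x)\big).$$

Combine (5)–(7) and subtract $A_tf(x^*)$. The terms in $\|x_t-x_{t-1}\|^2$ and $\ell(\tilde x)$ cancel, leaving

$$\mathbb E_t\Big[A_tF(\bar x_t)+\frac L2\|x_t-x^*\|^2\Big]\le A_{t-1}F(\bar x_{t-1})+\frac L2\|x_{t-1}-x^*\|^2+cF(\tilde x)+L\eta+\frac{a_t\epsilon}4.$$

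Sum over $t$, using $A_0=0$, $A_T=W+P$, $Tc=W$ and $\sum_ta_t=P$. ∎

**Lemma 6.** *Let $1\le W_0<\bar W$. Suppose $\mathrm{Stage}(y,W_0,\bar W,\eta)$ makes $N$ calls to CondG and returns $y^+$. Then:*

1. $\bar W\,\mathbb EF(y^+)\le W_0F(y)+\frac L2\|y-x^*\|^2+LN\eta+(\bar W-W_0)\epsilon/4$.
2. $N\le9\sqrt{\bar W}-8$.
3. *Once $W\ge V>0$, at most $1+3\sqrt{\bar W/\min\{V,n\}}$ epochs remain.*

**Proof.** The weights and epoch lengths are deterministic. Part 1 follows by summing Lemma 5 over the epochs.

Every epoch except possibly the last has $P=\sqrt{nW}$. With $m=\min\{W,n\}$, we have $(\sqrt W+\frac13\sqrt m)^2\le W+\sqrt{mW}\le W+P$. Such an epoch therefore raises $\sqrt W$ by at least $\frac13\sqrt{\min\{W,n\}}$. This proves part 3. It also shows that there are at most $1+3(\sqrt{\bar W}-1)$ epochs in all.

Finally, each epoch satisfies

$$T\le1+\frac{3P}{\sqrt{W+P}}\le1+6\big(\sqrt{W+P}-\sqrt W\big).$$

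Summing gives $N\le1+9(\sqrt{\bar W}-1)$. ∎

## Appendix B. Proof of Theorem 1

We analyze steps 1 and 2 of BACS for general $H$. Theorem 1 is the case $H=K$, where $\epsilon_0=\epsilon$.

**Accuracy.** Smoothness and convexity give

$$F(y)\le\langle\nabla f(x^0),y-x^*\rangle+\frac L2\|y-x^0\|^2.$$

By Lemma 10 and (3),

$$F(y)+\frac L2\|y-x^*\|^2\le\frac L2R^2+L\eta_0+\frac\epsilon4.$$

By Lemma 6, there are at most $9\sqrt{2H}$ calls to CondG, including the first one, and

$$2H\,\mathbb EF(y^0)\le\frac L2R^2+9\sqrt{2H}\,L\eta_0+\frac{2H\epsilon}4=\frac32LR^2+\frac{H\epsilon}2.$$

Hence $\mathbb EF(y^0)\le\frac34\epsilon_0+\frac14\epsilon\le\epsilon_0$.

**Linear oracle calls.** Since $\eta_0\le D^2$, Lemma 10 bounds their number by

$$9\sqrt{2H}\cdot\frac{6D^2}{\eta_0}=\frac{972\,LD^2}{\epsilon_0}.$$

**Evaluations.** Put $H'=\min\{H,n\}$. Until the stage ends, each epoch replaces $W$ by at least $\sqrt{nW}$, so $W\ge n^{1-2^{-s}}$ after $s$ epochs. After $\lceil\Lambda\rceil$ epochs, either the stage has ended or

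$$W\ge n\exp\big(-2^{-\Lambda}\ln(en)\big)=H'/e.$$

By Lemma 6, at most $1+3\sqrt{2eH/H'}\le8+7\sqrt{H/n}$ epochs remain. The number of evaluations is therefore at most

$$n+23n\big(\Lambda+9+7\sqrt{H/n}\big)=O\big(n+n\Lambda+\sqrt{nH}\big).$$

Each evaluation is one GQO call or $2d$ FQO calls. ∎

## Appendix C. Proof of Theorem 2

If $K\le\kappa$, Appendix B gives the result. Assume $K>\kappa$, so that $H=\kappa$ and $\epsilon_0=\tau R^2$.

**Accuracy.** We show by induction that $\mathbb EF(y^r)\le\epsilon_r$. The case $r=0$ is in Appendix B. Strong convexity and the optimality of $x^*$ give $\frac L2\|x-x^*\|^2\le\kappa F(x)$ for $x\in\mathcal C$. By Lemma 6,

$$\bar W_r\,\mathbb EF(y^r)\le2\kappa\epsilon_{r-1}+9\sqrt{\bar W_r}\,L\eta_r+\frac{\bar W_r\epsilon}4=3\kappa\epsilon_{r-1}+\frac{\bar W_r\epsilon}4.$$

Thus $\mathbb EF(y^r)\le\frac34\epsilon_r+\frac14\epsilon\le\epsilon_r$.

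**Linear oracle calls.** We have $\eta_r\le\epsilon_0/\tau\le D^2$. Stage $r\ge1$ therefore makes at most

$$9\sqrt{\bar W_r}\cdot\frac{6D^2}{\eta_r}=\frac{1944\,LD^2}{\epsilon_r}$$

calls. The numbers $\epsilon_r$ at least halve at every step except possibly the last, so $\sum_{r\ge0}1/\epsilon_r\le3/\epsilon$. Hence $N_{LO}\le5832\,LD^2/\epsilon$.

**Evaluations.** After the first epoch of stage $r\ge1$, either the stage has ended or its weight is $V=\kappa+\sqrt{n\kappa}$. Since $\bar W_r\le8\kappa+4\sqrt{n\kappa}\le8V$, Lemma 6 bounds the number of epochs in the stage by

$$2+3\sqrt{8\max\{1,V/n\}}=O\big(1+\sqrt{\kappa/n}\big).$$

Each such stage thus uses $O(n+\sqrt{n\kappa})$ evaluations. The number of these stages is

$$\bigg\lceil\frac{\ln(K/\kappa)}{\ln(2+\sqrt{n/\kappa})}\bigg\rceil\le1+\frac{2\ln(K/\kappa)}{\ln(e+n/\kappa)}.$$

Adding the cost from Appendix B gives $O(Q)$. ∎

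## Appendix D. Proof of Theorem 3

### D.1 Normalization and Gates

We construct random functions $\phi_1,\dots,\phi_n$ that are $3$-smooth and $\nu$-strongly convex, with $\nu\ge3/\kappa$. Their average $\phi$ will have an unconstrained minimizer $x^*$ whose norm $m>0$ is not random. The functions

$$f_i(x)=\frac{LR^2}{3m^2}\,\phi_i\Big(\frac{mx}R\Big)$$

then satisfy A1–A3 on the ball of radius $R$. A query budget is therefore insufficient if every algorithm with that budget, run on the $\phi_i$, has

$$\mathbb E[\phi(\hat x)-\phi(x^*)]>\frac{3\|x^*\|^2}K.\tag{8}$$

This expectation includes the random instance, so some fixed instance also defeats the algorithm. We condition on the algorithm's random seed and treat it as deterministic.

In this appendix, a vector $x$ consists of *pieces* $x_{j,i}\in\mathbb R^M$ with $1\le i\le n$. Its $j$-th *block* is $x_j=(x_{j,1},\dots,x_{j,n})$. The hidden data are independent unit vectors $\sigma_{j,i}$, each uniform on $\{\pm M^{-1/2}\}^M$.

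We use Hoeffding's inequality in the following form. If $\xi$ has independent entries uniform on $\{\pm s\}$, then for fixed $y$ and $t>0$,

$$\Pr\big[\langle\xi,y\rangle>t\|y\|\big]\le e^{-t^2/(2s^2)}.\tag{9}$$

Also, for a unit vector $u$ and $z>0$,

$$\langle u,v\rangle\le\tfrac12\|v\|\quad\Longrightarrow\quad\|v-zu\|^2\ge\|v\|^2-z\|v\|+z^2\ge\tfrac34z^2.\tag{10}$$

For a compact convex set $U$, let

$$\Psi_U(y)=\max_{g\in U}\Big\{\langle g,y\rangle-\frac12\|g\|^2\Big\}.$$

The maximizer is the projection $\Pi_U(y)$. Hence $\Psi_U$ is convex and $1$-smooth, with $\nabla\Psi_U=\Pi_U$.

Split the variable as $y=(y',y'')$, where $y''$ may be absent. Given $a=(a',a'')$ and $\rho>0$, put

$$Z=\{(g',g''):\|g'\|\le\rho,\ \|g''\|\le\|a''\|\},\qquad U=\operatorname{conv}(Z\cup\{a\}).$$

We call $\Psi_U$ the *gate* with parameters $(a,\rho)$, and $\Psi_Z$ its *mask*. The mask depends only on $\rho$ and $\|a''\|$.

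**Lemma 7.**

1. *If $\langle a',y'\rangle\le\rho\|y'\|$, the gate and its mask have the same value and gradient at $y$.*
2. *If $\rho\|y'-a'\|+\|a''\|\,\|y''-a''\|\le\langle y-a,a\rangle$, the gradient of the gate at $y$ is $a$.*

**Proof.** For part 1, let $p=\Pi_Z(y)$. It suffices to show $\langle y-p,a-p\rangle\le0$, because then $p=\Pi_U(y)$. Since $a''$ belongs to the second factor of $Z$, we have $\langle y''-p'',a''-p''\rangle\le0$. If $\|y'\|\le\rho$, then $y'-p'=0$. Otherwise

$$\langle y'-p',a'-p'\rangle=\Big(1-\frac\rho{\|y'\|}\Big)\big(\langle a',y'\rangle-\rho\|y'\|\big)\le0.$$

In part 2, the left side of the hypothesis equals $\max_{g\in Z}\langle y-a,g\rangle$. So $\langle y-a,g-a\rangle\le0$ for all $g\in U$, which means $\Pi_U(y)=a$. ∎

Both constructions below use a *simulated run*, in which some gates are replaced by their masks when a query is answered. Suppose that each replaced gate satisfies the hypothesis of Lemma 7(1) at the corresponding query point. By induction on the queries, the true run then has the same queries, answers and output as the simulated run.

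### D.2 A Chain Shared by All Components

**Lemma 8.** *Let $k\ge1$, $\nu\ge0$ and $z_1,\dots,z_k>0$. Suppose that*

$$\max\{\nu,1/n\}\le\lambda_j\le\tfrac12\quad(1\le j\le k),\qquad 48n\lambda_{j+1}^2z_{j+1}^2\le\lambda_jz_j^2\quad(1\le j<k).\tag{11}$$

*There is a random instance with $3$-smooth, $\nu$-strongly convex components and $\|x^*\|^2=\sum_jz_j^2$ on which every algorithm making at most $kn/16$ queries has*

$$\mathbb E[\phi(\hat x)-\phi(x^*)]\ge\lambda_kz_k^2/4.$$

**Proof.** *Construction.* Use $k$ blocks, and put

$$u_j=n^{-1/2}(\sigma_{j,1},\dots,\sigma_{j,n}),\qquad w_j=\sqrt n\,(\lambda_j+\nu)z_j.$$

Each $u_j$ is a unit vector. For $j<k$, let $\psi_{j,i}$ be the gate with

$$a'=\lambda_jz_ju_j,\qquad a''=-w_{j+1}\sigma_{j+1,i},\qquad\rho=\lambda_jz_j/2.$$

Define

$$\phi_i(x)=-w_1\langle\sigma_{1,i},x_{1,i}\rangle+\sum_{j=1}^{k-1}\psi_{j,i}(x_j,x_{j+1,i})+\frac{\lambda_k}2\|x_k\|^2+\frac\nu2\|x\|^2.$$

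The gates and $\frac{\lambda_k}2\|x_k\|^2$ are convex and $1$-smooth, and each coordinate occurs in at most two of them. So $\phi_i$ is $\nu$-strongly convex and $(2+\nu)$-smooth, with $2+\nu\le3$.

*The minimizer.* Let $x^*=(z_1u_1,\dots,z_ku_k)$. At $x^*$, the argument of $\psi_{j,i}$ is

$$y=\big(z_ju_j,\ z_{j+1}\sigma_{j+1,i}/\sqrt n\big).$$

Put $\beta=w_{j+1}(w_{j+1}+z_{j+1}/\sqrt n)$. Then

$$\begin{aligned}
\langle y-a,a\rangle&=\lambda_j(1-\lambda_j)z_j^2-\beta,\\
\rho\|y'-a'\|+\|a''\|\,\|y''-a''\|&=\tfrac12\lambda_j(1-\lambda_j)z_j^2+\beta.
\end{aligned}$$

By (11), $w_{j+1}\le2\sqrt n\,\lambda_{j+1}z_{j+1}$ and $z_{j+1}/\sqrt n\le\sqrt n\,\lambda_{j+1}z_{j+1}$. Therefore

$$\beta\le6n\lambda_{j+1}^2z_{j+1}^2\le\tfrac18\lambda_jz_j^2\le\tfrac14\lambda_j(1-\lambda_j)z_j^2.$$

Lemma 7(2) now gives $\nabla\psi_{j,i}(y)=a$. Averaging over $i$, the $j$-th block of $\nabla\phi(x^*)$ is

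$$\big(\lambda_jz_j-w_j/\sqrt n+\nu z_j\big)u_j=0\qquad(1\le j\le k).$$

So $x^*$ minimizes $\phi$. Since $\phi(x)-\frac{\lambda_k}2\|x_k\|^2$ is convex,

$$\phi(x)-\phi(x^*)\ge\frac{\lambda_k}2\|x_k-z_ku_k\|^2.\tag{12}$$

*The simulated run.* Let $q=\lfloor n/16\rfloor+1$. The algorithm makes fewer than $kq$ queries. Add dummy queries until it makes exactly $kq-1$, and regard its output as query number $kq$. Divide the queries into $k$ consecutive phases of length $q$. In phase $j$, replace all gates $\psi_{l,i}$ with $l\ge j$ by their masks.

The answer to a query $(i,x)$ in phase $j$ depends on the hidden data only through $u_1,\dots,u_{j-1}$ and $\sigma_{j,i}$. Expose $u_1,\dots,u_{j-1}$ at the start of the phase, and expose $\sigma_{j,i}$ after the query has been chosen. Each query is then determined by the data exposed before it. Conditionally on those data, the unexposed vectors remain independent and uniform.

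Consider a query point $x$ in phase $j$ and an index $l\ge j$. At most $q-1\le n/16$ pieces of $u_l$ have been exposed. By Cauchy–Schwarz, they contribute at most $\frac14\|x_l\|$ to $\langle u_l,x_l\rangle$. By (9), the other pieces contribute more than $\frac14\|x_l\|$ with probability at most $e^{-nM/32}$.

Choose $M$ so that $k^2q\,e^{-nM/32}\le1/3$. With probability at least $2/3$,

$$\langle u_l,x_l\rangle\le\tfrac12\|x_l\|\qquad\text{for every }j,\text{ every query point }x\text{ of phase }j,\text{ and every }l\ge j.$$

On this event, Lemma 7(1) applies to every replaced gate, so the true and simulated runs coincide. Moreover, $\langle u_k,\hat x_k\rangle\le\frac12\|\hat x_k\|$. By (10) and (12), the error is at least $\frac38\lambda_kz_k^2$. Multiplying by $2/3$ proves the lemma. ∎

### D.3 A Separate Chain for Each Component

**Lemma 9.** *Let $k\ge1$, $0<\theta\le\frac12$ and $\nu=\theta^2/(4n(1-\theta))$. There is a random instance with $3$-smooth, $\nu$-strongly convex components and non-random $\|x^*\|>0$ on which every algorithm making at most $kn/2$ queries has*

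$$\mathbb E[\phi(\hat x)-\phi(x^*)]\ge\frac\nu{16}(1-\theta)^{2k}\|x^*\|^2.$$

**Proof.** *Construction.* Use $2k$ blocks. For $0\le j\le2k$, put $z_j=(1-\theta)^j$ and $w_j=\theta z_j/4$. Let $\psi_{j,i}$ be the gate with $y''$ absent and

$$a=w_j(\sigma_{j,i},-\sigma_{j+1,i}),\qquad\rho=\theta w_j/4.$$

Define

$$\phi_i(x)=-w_0\langle\sigma_{1,i},x_{1,i}\rangle+\sum_{j=1}^{2k-1}\psi_{j,i}(x_{j,i},x_{j+1,i})+\frac\theta8\|x_{2k,i}\|^2+\frac\nu2\|x\|^2.$$

Smoothness and strong convexity follow as in Lemma 8.

*The minimizer.* Let $x^*_{j,i}=z_j\sigma_{j,i}$. At $y=(x^*_{j,i},x^*_{j+1,i})$ we have $\langle y,a\rangle=4w_j^2$ and $\|a\|^2=2w_j^2$. Hence $\|y-a\|\le\|y\|\le\sqrt2\,z_j$, and

$$\rho\|y-a\|\le\sqrt2\,w_j^2\le2w_j^2=\langle y-a,a\rangle.$$

By Lemma 7(2), the gate has gradient $a$ at $y$. Piece $(j,i)$ of $n\nabla\phi(x^*)$ is therefore $(w_j-w_{j-1}+n\nu z_j)\sigma_{j,i}$, including for $j=2k$. This vanishes by the definition of $\nu$. Thus $\phi(x)-\phi(x^*)\ge\frac\nu2\|x-x^*\|^2$.

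*The simulated run.* At the $t$-th query to component $i$, replace the gates $\psi_{j,i}$ with $j\ge t$ by their masks. The answer involves only the vectors $\sigma_{j,i}$ with $j\le t$. Expose $\sigma_{t,i}$, if it exists, after this query has been chosen.

The vector $a$ of each replaced gate is unexposed when the query is chosen. By (9), the hypothesis of Lemma 7(1) fails for it with probability at most $e^{-\theta^2M/32}$. Similarly, each $\sigma_{j,i}$ that is unexposed at the end satisfies $\langle\sigma_{j,i},\hat x_{j,i}\rangle\le\frac12\|\hat x_{j,i}\|$, except with probability $e^{-M/8}$. The number of these conditions is bounded independently of $M$. For large $M$, they all hold with probability at least $2/3$, and then the two runs coincide.

At least $n/2$ components receive at most $k$ queries. For these components, all $\sigma_{j,i}$ with $j>k$ are unexposed. Also,

$$\sum_{j=k+1}^{2k}z_j^2=(1-\theta)^{2k}\sum_{j=1}^kz_j^2\ge(1-\theta)^{2k}\,\frac{\|x^*\|^2}{2n}.$$

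By (10), with probability at least $2/3$ the error is at least

$$\frac\nu2\cdot\frac n2\cdot\frac34\sum_{j=k+1}^{2k}z_j^2\ge\frac{3\nu}{32}(1-\theta)^{2k}\|x^*\|^2.$$

Multiplying by $2/3$ proves the lemma. ∎

### D.4 Choice of Parameters

Let $N$ be a sufficient budget. In cases (a)–(c), take $\nu=3/\kappa\le\frac12$. By (8) and Lemma 8, we have $N>kn/16$ whenever (11) holds and

$$\frac{\lambda_kz_k^2}{\sum_jz_j^2}>\frac{12}K.\tag{13}$$

**(a) The term $n$.** Take $k=1$, $\lambda_1=\frac12$ and $z_1=1$. Since $K\ge25$, (13) holds. Hence $N>n/16$.

**(b) The term $n\Lambda$.** We show that $N\ge n\Lambda/64$. By (a), we may assume $\Lambda\ge4$. Put

$$H'=\min\{H,n\},\qquad k=\lfloor\Lambda/2\rfloor\ge2,\qquad\lambda=\frac{13k}{H'},\qquad z_j=1,\qquad\lambda_j=\frac{(48n\lambda)^{2^{k-j}}}{48n}.$$

Then $48n\lambda_{j+1}^2=\lambda_j$ and $\lambda_1\ge\dots\ge\lambda_k=\lambda\ge\max\{\nu,1/n\}$. For $k\ge2$ we have $1\le\ln(624k)\le2^{k+1}$, so

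$$\ln(48n\lambda_1)=2^{k-1}\ln\frac{624kn}{H'}\le2^{k-1}\ln(624k)\ln\frac{en}{H'}\le4^k\ln\frac{en}{H'}\le2^\Lambda\ln\frac{en}{H'}=\ln(en).$$

Thus $\lambda_1\le e/48<\frac12$, and (11) holds. The left side of (13) equals $13/H'>12/K$. Therefore $N>kn/16\ge n\Lambda/64$.

**(c) The logarithmic term.** Suppose $K>H$, so that $H=\kappa$. Put

$$\lambda=\max\{\nu,1/n\}\le\tfrac12,\qquad\omega=48n\lambda\ge48,\qquad k=\Big\lfloor\frac{\ln(K/\kappa)}{\ln\omega}\Big\rfloor.$$

If $k\ge1$, take $\lambda_j=\lambda$ and $z_j^2=\omega^{1-j}$. Then (11) holds and $\sum_jz_j^2<2$. Since $\omega^k\le K/\kappa$, the left side of (13) exceeds $\lambda\omega^{1-k}/2\ge72/K$.

Together with (a), this gives $N>\max\{1,k\}\,n/16$. Since $\omega\le144\max\{1,n/\kappa\}$, we have $\ln\omega\le6\ln(e+n/\kappa)$. Hence

$$N\ge\frac n{192}\cdot\frac{\ln(K/H)}{\ln(e+n/H)}.$$

This inequality is trivial when $K=H$.

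**(d) The square-root term.** Suppose $H\ge10^4n$. Apply Lemma 9 with

$$\theta=24\sqrt{n/H}<\tfrac14,\qquad k=\Big\lfloor\frac{\ln(eK/H)}{4\theta}\Big\rfloor\ge1.$$

Then $\nu\ge144/H\ge3/\kappa$ and $(1-\theta)^{2k}\ge e^{-4\theta k}\ge H/(eK)$. The expected error is at least $9\|x^*\|^2/(eK)$, so (8) holds. Therefore

$$N>\frac{kn}2\ge\frac{\sqrt{nH}\,\ln(eK/H)}{384}.$$

If $H<10^4n$, then $n+\sqrt{nH}\le101n$, and (a)–(c) give $N=\Omega(Q)$. Otherwise $Q\le n\Lambda+2\sqrt{nH}\ln(eK/H)$, and (b) and (d) give the same conclusion. ∎

## Appendix E. Auxiliary Lemmas

The following facts are standard.

**Lemma 10 (cf. Lan and Zhou, 2016).** *Let $u\in\mathcal C$ and $\eta>0$. The output $u^+$ of $\mathrm{CondG}(g,u,\eta)$ satisfies, for all $x\in\mathcal C$,*

$$\langle g,u^+-x\rangle\le\eta+\tfrac12\big(\|u-x\|^2-\|u^+-x\|^2-\|u^+-u\|^2\big).$$

*If $\eta\le D^2$, the routine makes at most $6D^2/\eta$ LO calls.*

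**Proof.** The stopping rule says that $\langle g+u^+-u,u^+-x\rangle\le\eta$ for all $x\in\mathcal C$. This rearranges to the stated inequality.

Let $\Delta_t=h(u_t)-\min_{\mathcal C}h$, so that $\Delta_t\le V_t$. The line search gives

$$\Delta_{t+1}\le\Delta_t-\gamma V_t+\gamma^2D^2/2\qquad\text{for all }\gamma\in[0,1].$$

Taking $\gamma=2/(t+2)$ shows by induction that $\Delta_t\le2D^2/(t+2)$ for $t\ge1$. So $\Delta_t\le\eta$ after $\lceil2D^2/\eta\rceil$ steps. Taking $\gamma=\eta/D^2$ shows that each further non-terminating step lowers $\Delta_t$ by more than $\eta^2/(2D^2)$. The number of calls is thus at most $\lceil2D^2/\eta\rceil+2D^2/\eta+1\le6D^2/\eta$. ∎

**Lemma 11 (cf. Allen-Zhu, 2018).** *In the notation of the proof of Lemma 5,*

$$\mathbb E_t\delta_t=0,\qquad\mathbb E_t\|\delta_t\|^2\le\frac{2L}b\big(f(\tilde x)-\ell(\tilde x)\big).$$

**Proof.** The vector $\delta_t$ is the average of $b$ independent centered copies of $\nabla f_i(\underline x_t)-\nabla f_i(\tilde x)$. Every convex $L$-smooth function satisfies

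$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\big(f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\big)$$

(Nesterov, 2004, Theorem 2.1.5). Average this over $i$ with $x=\underline x_t$ and $y=\tilde x$, and bound the variance by the second moment. ∎

**Lemma 12 (cf. Jaggi, 2013; Lan, 2013).** *Let $K\ge25$. An algorithm whose output lies in the convex hull of $x^0$ and the LO answers needs $\Omega(LD^2/\epsilon)$ LO calls in the worst case.*

**Proof.** Let $m=\lfloor LD^2/(9\epsilon)\rfloor\ge2$ and

$$\mathcal C=\frac D{\sqrt2}\operatorname{conv}\{0,e_1,\dots,e_m\},$$

with an LO that returns vertices. Take $x^0=0$, $x^*=\frac D{\sqrt2\,m}(1,\dots,1)$ and $f_i(x)=\frac L2\|x-x^*\|^2$. Then $\|x^*\|^2=D^2/(2m)\le9\epsilon/L\le R^2$, so A1–A3 hold.

After at most $m/2$ calls, the output has at least $m/2$ zero coordinates. Its error is therefore at least $LD^2/(8m)>\epsilon$. ∎
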